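# Minimax rates and information bounds for GLMs with a covariate interval-censored on a grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

The endpoints of an interval-censored covariate are usually recorded on a grid, even when the covariate is continuous. We determine what this costs in normal, Poisson, gamma and logistic regression. We consider one covariate with a Hölder density of order $s\ge1$ bounded away from zero, a slope bounded away from zero, and known dispersion. The grid has mesh $h$, and a random fraction $p\ge0$ of the $n$ covariates is observed exactly. For any known visit scheme that is spread over the grid, the minimax rate for the regression coefficients is
$$n^{-1/2}+\min\big\{(h/\kappa^2)^{s+1},\ h/(\kappa\sqrt{np})\big\},$$
uniformly in $n$, $h$ and $p$. The factor $\kappa$ is explicit, at most logarithmic, and depends on the response family. Root-$n$ estimation is possible exactly when $\min(nh^{2s+2},h^2/p)$ stays bounded. For a fixed grid and normal, Poisson or gamma responses, we also find the efficient information as $p\to0$, with its exact constant. For gamma responses it has order $p\log^2(1/p)$, while the information computed with the covariate distribution known stays bounded away from zero. These results limit any extension of the asymptotic theory of Toloba, Langohr and Gómez Melis (2026).

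## 1 Introduction

A covariate such as the time of a treatment failure is often known only to fall between two clinic visits. Two lengths describe such data. One is the gap between visits, which may be months. The other is the unit in which visit dates are recorded, such as a day or a week. We show that the second length governs the rate at which a regression can be estimated.

Gómez et al. (2003) treated linear regression on a discrete interval-censored covariate, and Sizelove et al. (2024) used a Cox model for a continuous one. Toloba et al. (2026) proposed the GELc estimator for generalized linear models (GLMs), which leaves the covariate distribution unspecified. Their Theorem 2 concerns consistent estimation of that distribution. It assumes that only finitely many intervals can be observed, which they justify by the precision of the records, and that every point of the support is eventually observed exactly. Together these hypotheses force a finite support. Their Theorem 4 states, under a rate condition on the estimated distribution, a root-$n$ normal limit with covariance $\mathcal I^{-1}$. Here $\mathcal I$ is the Fisher information for a known covariate distribution. We ask how much of this conclusion any estimator can retain when the endpoints lie on a grid and the covariate is continuous.

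Three other lines of work are close to this question. Manski and Tamer (2002), Botosaru et al. (2026) and Fankhauser and Peled (2026) study identified sets for regressions on interval data. Robins et al. (1995) and Breslow et al. (2003) derive information bounds when a non-vanishing fraction of the covariates is observed exactly. Tang et al. (2012) let the grid of current status data shrink with $n$ and find a phase transition in the estimation of a distribution function. We borrow their framework of shrinking grids. We know of no earlier minimax rate for the regression problem, and of no earlier evaluation of its information as the exact fraction vanishes.

Our problem is also related to estimating a support endpoint from noisy data (Goldenshluger and Tsybakov, 2004; Brunel et al., 2018). We use two established techniques: moment matching for lower bounds (Cai and Low, 2011; Wu and Yang, 2020), and polynomial estimation of compactly supported mixing distributions (Rebafka and Roueff, 2010).

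In this article we obtain matching lower and upper bounds for a single covariate and known dispersion. Section 2 specifies the model. Section 3 gives the minimax rate, and Section 4 the efficient information. Section 5 works through three regimes, and Section 6 discusses the scope of the results. The proofs of the theorems are in Appendix A.

## 2 Notation and model specification

The covariate $Z$ has density $w$ on $[0,1]$. Given $Z=z$, the response $Y$ has density $f_\mu$ with mean
$$\mu=\mu_\theta(z)=g^{-1}(\alpha+\gamma z),\qquad \theta=(\alpha,\gamma)^\top\in\Theta .$$
Here $\Theta\subset\mathbb R\times(0,\infty)$ is a compact rectangle with nonempty interior. Negative slopes are covered by replacing $Z$ with $1-Z$. We consider four models:

- normal, with identity link and known variance $\phi$;
- Poisson, with log link;
- gamma, with log link and known shape $\nu=1/\phi$;
- logistic, with a binary response.

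We write $\mathbf z=(1,z)^\top$.

**Assumption 1.** For given $s\ge1$ and $L>1$, the density $w$ belongs to
$$\mathcal W=\Big\{w:\ \int w=1,\ \ w\ge1/L,\ \ \|w\|_{C^s}\le L\Big\}.$$

With $d=\lceil s\rceil$, this norm is the largest of $\|w^{(i)}\|_\infty$, $i<d$, and the Hölder constant of order $s-d+1$ of $w^{(d-1)}$. We call $(\theta,w)$ *interior* if $\theta$ is interior to $\Theta$ and both inequalities are strict.

For an integer $m\ge2$, put $h=1/m$, $t_j=jh$ and $I_j=(t_{j-1},t_j]$. The visits of a subject form a random nonempty set $V\subset\{t_1,\dots,t_{m-1}\}$.

**Assumption 2.** The pair $(Y,Z)$, the set $V$ and an indicator $R\sim\mathrm{Bernoulli}(p)$ are independent. If $R=1$, we observe $(Y,Z)$. If $R=0$, we observe $Y$ and the interval $(Z_L,Z_R]$ between consecutive points of $V\cup\{0,1\}$ that contains $Z$. The law of $V$ and the value $p\in[0,1]$ are known.

This is noninformative mixed interval censoring. The data are $n$ independent copies of the observation $O$, whose law is $P_{\theta,w}$. When $p=0$, only finitely many intervals can occur.

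**Assumption 3.** A visit $T$ drawn uniformly from $V$ satisfies $\pi_j:=\Pr(T=t_j)\ge c_0h$ for $1\le j<m$, where $c_0>0$.

This covers a visit at every grid point. It also covers a single uniformly distributed visit, for which the observed intervals remain wide however fine the grid is.

## 3 The minimax rate

Let $N=\min(n,1/p)$, with $1/0=\infty$. Put $\kappa=1$ in the logistic model. In the other models put
$$\kappa=1+\frac{\log N}{\log(\Lambda/h)},\qquad 
\Lambda=\begin{cases}e+\log N&\text{normal and Poisson},\\ e&\text{gamma}.\end{cases}$$
Up to a constant, $\kappa$ counts the moments of $\mu_\theta(Z)$ within a cell that can usefully be recovered from the responses. Define
$$\rho=\frac1{\sqrt n}+\min\left\{\Big(\frac h{\kappa^2}\Big)^{s+1},\ \frac h{\kappa\sqrt{np}}\right\}.$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $(\theta_0,w_0)$ be interior. There is $c>0$, independent of $n$, $h$, $p$ and the law of $V$, with the following property. For every unit vector $v$, the point $\theta_1=\theta_0+c\rho v$ lies in $\Theta$, and some $w_1\in\mathcal W$ satisfies*
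$$\mathrm{TV}\big(P^n_{\theta_0,w_0},P^n_{\theta_1,w_1}\big)\le1/10 .$$
*Consequently every estimator of $v^\top\theta$ has error at least $c\rho/2$, with probability at least $0.45$, under one of these two laws.*

Changing $\theta$ by $\delta$ moves the ends of each cell by order $\delta$ on the scale of the mean. We cancel the effect on the first $k$ moments by a smooth change of $w$ inside the cell. Polynomials of degree $k$ resolve distances no finer than $h/k^2$, so this change needs a Hölder norm of order only $\delta(k^2/h)^{s+1}$. The proof is in Appendix A.2.

**Theorem 2.** *Suppose Assumptions 1–3 hold. For every $\varepsilon>0$ there are a constant $C$ and a possibly randomized estimator $\hat\theta$ such that*
$$\sup_{\theta\in\Theta,\ w\in\mathcal W}P^n_{\theta,w}\big(|\hat\theta-\theta|>C\rho\big)\le\varepsilon .$$
*The constant depends only on $\varepsilon$, the response model, $\Theta$, $s$, $L$ and $c_0$.*

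Thus $\rho$ is the minimax rate in probability. In particular, one random visit per subject gives the same rate as a visit at every grid point. For bounded $\kappa$, the estimator is based on a quadrature version of an estimating equation. For large $\kappa$, it matches moments within cells. The proof is in Appendix A.3.

**Corollary 1.** *Under Assumptions 1–3, along any sequence $(h_n,p_n)$, a uniformly root-$n$ consistent estimator exists if and only if $x_n=\min(nh_n^{2s+2},\,h_n^2/p_n)$ is bounded.*

*Proof.* Since $N\le x_nh^{-2s-2}$, we have $1\le\kappa\le2s+3+\log^+x_n$. Also
$$x_n^{1/2}\kappa^{-2s-2}\le\sqrt n\,\rho\le1+x_n^{1/2}.$$
So $\sqrt n\rho$ is bounded exactly when $x_n$ is, and Theorems 1 and 2 apply. ∎

## 4 Efficient information when exact observations are rare

Fix the grid, the law of $V$ and an interior pair $(\theta,w)$. Let $S_v=v^\top\partial_\theta\log f_{\mu_\theta(Z)}(Y)$ be the complete-data score. The efficient information is defined by
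$$v^\top\mathcal I_{\rm eff}(p)\,v=\inf_{a\in L^2(w)}E\big[E\{S_v-a(Z)\mid O\}^2\big].\tag{1}$$
Its inverse bounds the asymptotic covariance of regular estimators from below (van der Vaart, 1998, Chapter 25). The usual restriction $Ea(Z)=0$ can be omitted because $ES_v=0$. Taking $a=0$ gives the matrix $\mathcal I=\mathcal I(p)$ of Toloba et al. (2026).

Put $r=1-e^{-\gamma h}$. Let $K$ and $K'$ be the complete elliptic integrals of the first kind with moduli $r$ and $\sqrt{1-r^2}$. Define the following quantities.

| Model | $G(p)$ | $B_+$ | $B_-$ |
|---|---|---|---|
| Normal | $\log(1/p)/\log\log(1/p)$ | $1/(\gamma^2h)$ | $B_+$ |
| Poisson | $\log(1/p)/\log\log(1/p)$ | $1/(\gamma r)$ | $(1-r)B_+$ |
| Gamma | $\log(1/p)$ | $1/(4\gamma rK'^2)$ | $B_+/(1+r)$ |

**Theorem 3.** *Suppose Assumptions 1–3 hold, with the grid, the law of $V$ and an interior $(\theta,w)$ fixed. In the normal, Poisson and gamma models,*
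$$\lim_{p\downarrow0}\frac{\mathcal I_{\rm eff}(p)}{p\,G(p)^2}
=\sum_{j=1}^m\Big\{B_-\,w(t_{j-1})\,\mathbf t_{j-1}\mathbf t_{j-1}^\top+B_+\,w(t_j)\,\mathbf t_j\mathbf t_j^\top\Big\},$$
*where $\mathbf t_j=(1,t_j)^\top$. In the logistic model, both eigenvalues of $\mathcal I_{\rm eff}(p)$ have exact order $p$. In all four models, the eigenvalues of $\mathcal I(p)$ are bounded away from zero.*

The limit involves $w$ only at the grid points. It does not depend on the intercept, the dispersion or the visit scheme. The proof is in Appendix A.4.

For every sufficiently small fixed $p>0$, it follows that no regular estimator has asymptotic covariance $\mathcal I^{-1}$. In the gamma model, that matrix understates the variance bound by a factor of order $1/\{p\log^2(1/p)\}$ in every direction. This conclusion holds for all regular estimators, so it does not require checking the rate condition in Theorem 4 of Toloba et al. (2026).

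## 5 Illustrative examples

Assumptions 1–3 are in force in all three examples.

### 5.1 A fixed grid without exact observations

Let $p=0$ and fix $h$. The minimax rate is $(\log\log n/\log n)^{2s+2}$ for normal and Poisson responses, and $(\log n)^{-2s-2}$ for gamma responses. In these models $\theta$ is identified, but no polynomial rate is uniformly attainable for any finite $s$. In the logistic model, the construction in Appendix A.2 produces identical laws, so $\theta$ is not identified at any interior point.

### 5.2 A fixed grid with a small exact subsample

Let $p=n^{-a}$ with $0<a<1$. The exact observations alone give the rate $(np)^{-1/2}$. Adding all the censored subjects improves it by a factor of order $\log n$ for gamma responses, and $\log n/\log\log n$ for normal and Poisson responses. For logistic responses the rate is unchanged.

### 5.3 A fine grid

If $h=n^{-a}$ with $a>0$, then $\kappa$ is bounded and all four models have rate
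$$n^{-1/2}+\min\{h^{s+1},\,h/\sqrt{np}\}.$$
For Lipschitz densities, root-$n$ estimation requires either at least order $n^{1/4}$ recordable dates or an exact fraction of at least order $h^2$.

## 6 Discussion

For a continuous covariate, recording the endpoints on a finite set changes what can be estimated. Theorems 1 and 2 give the grid resolution and the exact fraction needed to restore the parametric rate. Theorem 3 shows that, even when this rate holds, standard errors that treat the covariate distribution as known can be too small by an arbitrarily large factor.

Theorem 1 and the upper bound on the information in Theorem 3 persist in any model that contains ours. This includes models with unknown dispersion, and models with further independent covariates at the point where their coefficients vanish. We have proved the matching bounds only for one covariate, known dispersion and a known design.

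Exactness is independent of $Z$ here, so detection limits are not covered. The estimator in Theorem 2 serves to establish sharpness, and we make no claim about its computational cost. Theorem 3 is a limit on a logarithmic scale and need not be numerically accurate at moderate $p$.

## Appendix A

### A.1 Preliminaries

The positive constants $c,C$ may change from line to line. In A.1–A.3 they do not depend on $n$, $h$, $p$ or the degree $k$. All means lie in a fixed compact subset of the open mean range, and $c\le\mu_\theta'\le C$ on $[0,1]$. We write $\mathcal P_k$ for the polynomials of degree at most $k$, $\|\cdot\|_J$ for the supremum norm on $J$, and $\|\sigma\|$ for the total variation of a signed measure. Put $\lambda=\Lambda/h$. Outside the logistic model, $\lambda^\kappa=\lambda N$.

**Polynomial inequalities.** We use the following classical facts (DeVore and Lorentz, 1993). For $q\in\mathcal P_k$ and an interval $J$, Markov's inequality states that $\|q'\|_J\le2k^2\|q\|_J/|J|$. By Taylor's formula,
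$$\|q(\cdot+t)-q\|_J\le\big(e^{2k^2|t|/|J|}-1\big)\|q\|_J.\tag{A.1}$$

On the ellipse $\mathcal E_\eta=\{\cos\xi:|\operatorname{Im}\xi|<\eta\}$, Bernstein's inequality gives $|q|\le e^{k\eta}\|q\|_{[-1,1]}$. Hence, for fixed $J$, the coefficients of $q$ are at most $C^k\|q\|_J$.

A bounded holomorphic function on $\mathcal E_\eta$ is within $O(e^{-k\eta})$, on $[-1,1]$, of its Chebyshev series truncated at degree $k$. This follows from Cauchy's estimate, so it also holds for Hilbert-valued functions.

**Weights.** Given $(Y,Z,O)$, the set $V$ has its original law if $R=1$. If $R=0$, it has that law conditioned on $Z_L,Z_R$ being consecutive in $V\cup\{0,1\}$. We can therefore generate $V$ and $T$ from $O$ by randomization, after which $1\{Z\le T\}$ is known. Under Assumption 3, set $D_0=0$, $D_m=1$ and
$$D_j=\pi_j^{-1}1\{T=t_j,\ Z\le t_j\},\qquad 1\le j<m.$$
Then
$$E[D_j\mid Y,Z]=1\{Z\le t_j\},\qquad \sum_jD_j\le C/h.\tag{A.2}$$

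**Expansions.** In the normal, Poisson and gamma models, the generating functions of the Hermite, Charlier and Laguerre polynomials give (Morris, 1982)
$$\frac{f_\mu}{f_{\bar\mu}}=\sum_{l\ge0}\Gamma_l^{1/2}(\mu-\bar\mu)^lH_l,\qquad 
\Gamma_l=\frac1{l!\,\phi^l},\quad\frac1{l!\,\bar\mu^l},\quad\frac{(\nu)_l}{l!\,\bar\mu^{2l}},\tag{A.3}$$
respectively. The $H_l$ are orthonormal in $L^2(f_{\bar\mu})$, and $(\nu)_l$ is the rising factorial. The series converges in $L^2(f_{\bar\mu})$, provided in the gamma case that $|\mu-\bar\mu|<\bar\mu$.

Suppose that $\sigma$ annihilates $\mathcal P_k$ and is supported in a part $|\mu-\bar\mu|\le b$ of this range. Then
$$\int\frac{(\int f_\mu\,d\sigma)^2}{f_{\bar\mu}}\le\|\sigma\|^2\,\mathcal T,\qquad \mathcal T=\sum_{l>k}\Gamma_lb^{2l}.\tag{A.4}$$

For a positive measure $\sigma$ on our compact set of means, Jensen's inequality gives
$$\int f_\mu\,d\sigma\ge c\,\|\sigma\|\,f_{\bar\mu}.\tag{A.5}$$
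Here $\bar\mu$ corresponds to the $\sigma$-average of the natural parameter, so it lies in the convex hull of the support.

Finally, $\mu^l$ has an unbiased estimator $U_l(Y)$. In the three models it is the monic Hermite polynomial for variance $\phi$, the falling factorial, and $(\nu Y)^l/(\nu)_l$. Their second moments are
$$\sum_i\tbinom li^2i!\,\phi^i\mu^{2l-2i},\qquad \sum_i\tbinom li^2i!\,\mu^{2l-i},\qquad \mu^{2l}(\nu)_{2l}/(\nu)_l^2 .$$
Thus
$$EU_l^2\le(Cl)^l\ \ \text{(normal, Poisson)},\qquad EU_l^2\le C^l\ \ \text{(gamma)}.\tag{A.6}$$

### A.2 Proof of Theorem 1

**Lemma A.1.** *Let $J$ be a compact interval and $k\ge1$. Let $\mathcal L$ be a linear functional on $\mathcal P_k$ with $|\mathcal Lq|\le\|q\|_J$. There is a smooth $\varphi$, supported in the interior of $J$, such that $\int\varphi q=\mathcal Lq$ for all $q\in\mathcal P_k$ and*
$$\|\varphi\|_1\le2,\qquad\|\varphi^{(i)}\|_\infty\le C_i(k^2/|J|)^{i+1}\quad(i\ge0).$$

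*Proof.* By scaling, take $J=[-1,1]$. Let $\eta=1/(10k^2)$ and $J'=[-1+2\eta,1-2\eta]$. Let $\chi$ be a fixed smooth probability density rescaled to have support in $[-\eta,\eta]$. Define $\mathcal Sq=\int q(\cdot+t)\chi(t)\,dt$.

By (A.1), $\|\mathcal S-\mathrm{id}\|\le e^{1/8}-1$ on $(\mathcal P_k,\|\cdot\|_{J'})$, and $\|q\|_J\le e^{1/4}\|q\|_{J'}$. So $\mathcal S$ is invertible and $\mathcal L\mathcal S^{-1}$ has norm at most $2$. By the Hahn–Banach theorem, this functional is represented by a measure $\sigma$ on $J'$ with $\|\sigma\|\le2$. Take $\varphi=\sigma*\chi$. ∎

In the rest of this section, constants may depend on $(\theta_0,w_0)$. Let $k=\lceil C_1\kappa\rceil$, with $C_1$ to be chosen, and let $\ell=h/k^2$. Take $0<\delta\le c_1\ell^{s+1}$ with $c_1$ small. Put $\theta_1=\theta_0+\delta v$ and $\mu_i=\mu_{\theta_i}$.

**Construction of $w_1$.** Consider the images of the measure $w_01_{I_j}dz$ under $\mu_0$ and under $\mu_1$. They have bounded densities on intervals whose endpoints differ by at most $C\delta$. Since $w_0$ is Lipschitz, the densities differ by at most $C\delta$ on the intersection. Their difference therefore has total variation at most $C\delta$.

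This difference is supported within $C\delta\le C\ell$ of $J=\mu_1(\bar I_j)$, and $|J|\asymp h$. By (A.1),
$$\mathcal L_jq:=\int_{I_j}\{q(\mu_0)-q(\mu_1)\}\,w_0\quad\text{satisfies}\quad|\mathcal L_jq|\le C\delta\|q\|_J\qquad(q\in\mathcal P_k).$$
Apply Lemma A.1 and change variables by $\mu_1$. We obtain a smooth $\varphi_j$, supported in the interior of $I_j$, with
$$\int q(\mu_1)\varphi_j=\mathcal L_jq,\qquad\|\varphi_j\|_1\le C\delta,\qquad\|\varphi_j^{(i)}\|_\infty\le C\delta\ell^{-i-1}\quad(i\le d).$$

Set $w_1=w_0+\sum_j\varphi_j$. Taking $q=1$ shows that $\int w_1=1$. The supports are disjoint, so interpolating the derivative bounds gives
$$\|w_1-w_0\|_{C^s}\le C\delta\ell^{-s-1}\le Cc_1.$$
Hence $w_1\in\mathcal W$ for small $c_1$. Also
$$\|w_1-w_0\|_2^2\le\sum_j\|\varphi_j\|_1\|\varphi_j\|_\infty\le C\delta^2k^2/h^2.\tag{A.7}$$

**Censored observations.** We may reveal the cell containing $Z$, since $O$ can be generated from the enlarged observation. Let $\sigma_{ij}$ be the image of $w_i1_{I_j}dz$ under $\mu_i$. By construction, $\sigma_j=\sigma_{1j}-\sigma_{0j}$ annihilates $\mathcal P_k$ and satisfies $\|\sigma_j\|\le C\delta$. The $\chi^2$ divergence between the two laws of the response and the cell is
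$$\chi^2=\sum_j\int\frac{(\int f_\mu\,d\sigma_j)^2}{\int f_\mu\,d\sigma_{0j}} .$$
In the logistic model $f_\mu$ is affine in $\mu$, so $\chi^2=0$.

In the other models, apply (A.5) to the part of $\sigma_{0j}$ coming from $(t_j-c'h,t_j]$, where $0<c'\le1$ and $e^{\gamma_0c'}\le5/4$. The $j$th denominator is then at least $chf_{\bar\mu}$, and $|\mu-\bar\mu|\le Ch$ on the support of $\sigma_j$. We claim that $\mathcal T\le C/N$ in (A.4) when $C_1$ is large.

In the gamma model, $c\le\mu/\bar\mu\le3/2$ on this support when $c_1$ is small. So
$$|\mu/\bar\mu-1|\le\xi:=\min(1-c,\,Ch)\le(h/e)^{c''}$$
for some $c''>0$. It follows that $\mathcal T\le\xi^k(1-\xi)^{-\nu}\le C\lambda^{-c''k}\le C/N$.

In the normal and Poisson models, $\mathcal T\le C(Ch/k)^k\le C\{h/(e\kappa)\}^k$. Since $e\kappa\log\lambda\ge\Lambda$, we have $e\kappa/h\ge\lambda/\log\lambda\ge\lambda^{1/2}$. Thus $\mathcal T\le C\lambda^{-k/2}\le C/N$.

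Summing over the $1/h$ cells gives $\chi^2\le C\delta^2/(h^2N)$.

**Conclusion.** By (A.7), the squared Hellinger distance between the laws of an exact observation is at most $C\delta^2k^2/h^2$. Since $1/N\le p+1/n$,
$$\mathrm{TV}^2\le nH^2(P_{\theta_0,w_0},P_{\theta_1,w_1})\le C\delta^2h^{-2}(npk^2+1).$$
This is at most $1/100$ whenever $\delta\le c\min\{\ell^{s+1},h/(k\sqrt{np})\}$.

If instead $\delta\le cn^{-1/2}$, the choice $w_1=w_0$ gives the same bound. As $k\asymp\kappa$, one of the two choices covers $\delta=c\rho$ for small $c$. The statement about estimators is Le Cam's two-point inequality. ∎

### A.3 Proof of Theorem 2

#### An estimator for bounded $\kappa$

Fix a smooth nonzero $\chi\ge0$ with compact support in $(0,1)$. For $\vartheta\in\Theta$, let
$$\psi_\vartheta(y,z)=\chi(z)\,\mathbf z\,\{y-\mu_\vartheta(z)\},\qquad S(\vartheta)=E\psi_\vartheta(Y,Z).$$
Then $S(\theta)=0$ and $(\theta-\vartheta)^\top S(\vartheta)\ge c|\theta-\vartheta|^2$. If $\hat S$ is a continuous estimate of $S$, a minimizer $\hat\theta$ of $|\hat S|$ therefore satisfies $|\hat\theta-\theta|\le C\sup_\Theta|\hat S-S|$.

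First let $\hat S$ be the sample mean of
$$\psi^*_\vartheta=-h\sum_j\partial_z\psi_\vartheta(Y,t_j)\,D_j .$$
By (A.2), $|\psi^*_\vartheta|\le C(1+|Y|)$. Put $F(t)=-E[\partial_z\psi_\vartheta(Y,t)1\{Z\le t\}]$. Then $E\psi^*_\vartheta=h\sum_jF(t_j)$ and $S(\vartheta)=\int_0^1F$.

The function $F$ is a combination of $\int_0^tw$ and $\int_0^t\mu_\theta w$, with smooth coefficients that vanish near $0$ and $1$. It thus extends periodically with bounded $C^{s+1}$ norm. By Jackson's theorem, it is within $Ch^{s+1}$ of a trigonometric polynomial of degree less than $m$. The quadrature is exact for such polynomials, so the bias is at most $Ch^{s+1}$. This is the mechanism behind Sheppard's correction.

When $p>0$, a second choice is available. The function $\bar\psi_\vartheta=E[\psi^*_\vartheta\mid Y,Z]$ is a known Riemann sum, and it lies within $Ch(1+|Y|)$ of $\psi_\vartheta$. So $\psi^*_\vartheta+p^{-1}R(\psi_\vartheta-\bar\psi_\vartheta)$ is unbiased for $S(\vartheta)$ and has variance at most $C(1+h^2/p)$.

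For both choices, the variance bounds also hold for derivatives in $\vartheta$. Apply the inequality
$$\sup_\Theta|H|\le C\int_\Theta\big(|H|+|\partial_1H|+|\partial_2H|+|\partial_1\partial_2H|\big)\tag{A.8}$$
to $H=\hat S-E\hat S$. The better of the two choices gives
$$E|\hat\theta-\theta|\le C\big(n^{-1/2}+\min\{h^{s+1},h/\sqrt{np}\}\big).$$
This proves the theorem when $\kappa$ is bounded, and in particular for the logistic model.

#### An estimator for large $\kappa$

Let $M=2d+3$.

**Lemma A.2.** *For every $k\ge1$ there is $q\in\mathcal P_{Mk}$ such that*

1. *$q(u)\ge1$ for $u\le0$;*
2. *$\int_0^1u^lq(u)\,du=0$ for $0\le l<d$;*
3. *$|q(u)|+|uq'(u)|\le C(1+k^2u)^{-d-2}$ for $0\le u\le1$.*

*Proof.* Let $\Phi$ be the polynomial equal to $1-\cos\{k\arccos(1-2u)\}$ on $[0,1]$, and put $P=\Phi/(2k^2u)$. This is the Fejér kernel written as a polynomial. It satisfies $P(0)=1$ and $0\le P\le1$ on $[0,1]$, and all its zeros lie in $(0,1]$. Define
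$$q=\frac1{d!}\big\{u^d(1-u)^dP(u)^M\big\}^{(d)}.$$

As a polynomial in $-u$, $(1-u)^dP^M$ has nonnegative coefficients and constant term $1$. Passing to $q$ multiplies the $l$th coefficient by $\binom{l+d}d$. This gives property 1. Integration by parts gives property 2.

Both $q$ and $uq'$ are combinations of $u^i(P^M)^{(i)}$, $i\le d+1$, with fixed polynomial coefficients. For $k^2u\le1$, these terms are bounded by Markov's inequality. For $k^2u\ge1$, write $P^M=(2k^2u)^{-M}\Phi^M$ and apply Markov's inequality to $\Phi^M$. Leibniz's rule bounds the $i$th term by $C(k^2u)^{i-M}$, which gives property 3. ∎

Let $k=\lfloor c_2\kappa\rfloor$, with $c_2\le1/2$ to be chosen, and let $\ell=h/k^2$. By the first part of the proof, we may assume that $k$ exceeds any constant depending on $\varepsilon$. Then $\kappa\ge2$, so $\lambda^k\le N^{2c_2}$. In the normal and Poisson models we also have $k\le\Lambda$. Put
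$$\rho_k=\min\{\ell^{s+1},\,h/(k\sqrt{np})\}\le C\rho .$$

**Test functions.** For $\mu=\mu_\theta$ and $z\in\mathbb R$, define
$$u_j(z)=\frac{\mu(t_j)-\mu(z)}{\mu(t_j)-\mu(t_{j-1})},\qquad F_j=q(u_j).$$
These depend on $\theta$ only through $\gamma$. For the log link, $u_j(z)=(1-e^{-\gamma(t_j-z)})/(1-e^{-\gamma h})$. For both links, $|\partial_\gamma u_j|\le C\min(u_j,1-u_j)$ on $I_j$.

Change variables to $\mu$ and expand the transformed density to order $d-1$ at $\mu(t_j)$. Properties 2 and 3 give, for every $w\in\mathcal W$,
$$\Big|\int_{I_j}F_jw\Big|\le C\ell^{s+1},\qquad\int_{I_j}\big\{|F_j|+F_j^2+(\partial_\gamma F_j)^2\big\}\le C\ell.\tag{A.9}$$
The same bounds hold for $q(1-u_j)$. Set
$$F^+_\gamma=\sum_{t_j\ge3/4}q(u_j)1_{I_j},\qquad F^-_\gamma=\sum_{t_{j-1}\le1/4}q(1-u_j)1_{I_j}.$$

**The estimator.** For $l\le Mk$, estimate $\mathcal M_{jl}(\theta,w)=\int_{I_j}\mu_\theta^lw$ by the sample mean $\hat{\mathcal M}_{jl}$ of $U_l(Y)(D_j-D_{j-1})$. By (A.2) and (A.6),
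$$E\max_{j,l}|\hat{\mathcal M}_{jl}-\mathcal M_{jl}(\theta,w)|\le\lambda^{C_2k}n^{-1/2}.$$
When $p>0$, let $\hat F^\pm_\gamma=(np)^{-1}\sum_iR_iF^\pm_\gamma(Z_i)$. By (A.8) and (A.9),
$$E\sup_\gamma\Big|\hat F^\pm_\gamma-\int F^\pm_\gamma w\Big|\le\frac C{k\sqrt{np}} .$$

Call a pair $(\vartheta,\omega)\in\Theta\times\mathcal W$ *compatible* if
$$\max_{j,l}|\hat{\mathcal M}_{jl}-\mathcal M_{jl}(\vartheta,\omega)|<\frac{A\lambda^{C_2k}}{\sqrt n},\qquad
\max_\pm\sup_\gamma\Big|\hat F^\pm_\gamma-\int F^\pm_\gamma\omega\Big|<\frac A{k\sqrt{np}} .$$
The second condition is omitted when $p=0$. With $A=C/\varepsilon$, the true pair is compatible with probability at least $1-\varepsilon$.

Compatibility is an open condition when $\mathcal W$ carries the supremum norm. Let $\hat\theta$ come from the first compatible pair in a fixed countable dense set, and give it a fixed value if there is none. It remains to show that any two compatible pairs $(\theta,w)$ and $(\tilde\theta,\tilde w)$ satisfy $|\theta-\tilde\theta|\le CA\rho_k$.

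**Comparison of compatible pairs.** Write $\mu$ and $\tilde\mu$ for the two mean functions. As polynomials in $\mu$, the functions $q(u_j)$, $q(1-u_j)$ and $\mu(t_j)-\mu$ have absolute coefficients summing to at most $\lambda^{Ck}$. For each such polynomial $Q$,
$$\Big|\int_{I_j}Q(\tilde\mu)\tilde w-\int_{I_j}Q(\mu)w\Big|\le\epsilon_0:=2A\lambda^{C_3k}n^{-1/2}.\tag{A.10}$$
The constant $C_3$ does not depend on $c_2$. Enlarge it so that $C_3\ge1$ and $\ell^{-s-1}\le\lambda^{C_3k}$, and choose $c_2=1/(8C_3)$. Then $\lambda^{C_3k}\le N^{1/4}$, and
$$\epsilon_0\le2A\ell^{s+1}(N/n)^{1/2}\le2A\rho_k\le2Ah^2/k^4.\tag{A.11}$$

Let $\Delta=\max_{0\le z\le1}|(\tilde\theta-\theta)^\top\mathbf z|$, so that $\Delta\ge c|\tilde\theta-\theta|$. Suppose first that the maximum is attained at $z=1$. Exchanging the pairs if necessary, assume that the difference there is $+\Delta$.

The increasing affine map $\tau(z)=z+(\tilde\theta-\theta)^\top\mathbf z/\gamma$ satisfies $\tilde\mu=\mu\circ\tau$. Take a cell $I_j=(a,b]$ with $b\ge3/4$. Since $m\ge2$, we have $a\ge1/2$, and hence
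$$\tau(b)-b\ge c\Delta,\qquad0\le\tau(a)-a\le C\Delta .$$

Apply (A.10) to $Q(x)=\mu(b)-x$. For large $k$, (A.11) gives $\int_{I_j}\{\mu(b)-\tilde\mu\}\tilde w\ge ch^2$. So $\mu(b)-\tilde\mu(a)\ge ch$. It follows that $\tau(a)<b$ and that $c\le u_j\le1$ on $[a,\tau(a)]$. On that interval, $|F_j|\le Ck^{-2}$.

Let $w^\circ=(\tilde w\circ\tau^{-1})/\tau'$. Then $w^\circ\ge c$ on $[\tau(a),\tau(b)]$, and $|w^\circ-\tilde w|\le C\Delta$ on $[\tau(a),b]$. Since $F_j\ge1$ to the right of $b$,
$$\begin{aligned}
\int_{I_j}(F_j\circ\tau-F_j)\tilde w
&=\int_b^{\tau(b)}F_jw^\circ+\int_{\tau(a)}^bF_j(w^\circ-\tilde w)-\int_a^{\tau(a)}F_j\tilde w\\
&\ge(c-C\ell-Ck^{-2})\Delta\ \ge\ c\Delta/2 .
\end{aligned}$$
Together with (A.10), this gives $c\Delta/2\le\int_{I_j}F_j(w-\tilde w)+\epsilon_0$. There are at least $m/4$ such cells, so
$$\Delta\le Ch\Big|\int F^+_\gamma(w-\tilde w)\Big|+C\epsilon_0 .$$
The absolute value is at most $Cm\ell^{s+1}$ by (A.9), and at most $2A/(k\sqrt{np})$ by compatibility. Hence $\Delta\le CA\rho_k$.

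If the maximum is attained at $z=0$, reflect $(z,\mu)$ to $(1-z,-\mu)$. The same argument then applies with $F^-_\gamma$. ∎

### A.4 Proof of Theorem 3

Constants may now depend on all the fixed quantities. Fix $v\ne0$, and write $\mu=\mu_\theta$ and $u(z)=v^\top\mathbf z/\gamma$. Then $v^\top\partial_\theta f_{\mu(z)}=u\,\partial_zf_{\mu(z)}$.

**Step 1: a coordinate on each cell.** We define a diffeomorphism $x_j:\bar I_j\to[-1,1]$. In the normal, Poisson and logistic models, it is the increasing one that is affine in $\mu(z)$. In the first two of these models, put $k_p=G(p)$.

In the gamma model, let $\zeta=1-\mu/\mu(t_j)$, so that the cell corresponds to $0\le\zeta\le r$. With the Jacobi function $\operatorname{sn}$ of modulus $r$, set
$$x_j=\cos\xi,\qquad\zeta=r\operatorname{sn}^2(K\xi/\pi),\qquad|\operatorname{Im}\xi|<\eta:=\frac{\pi K'}{2K}.$$
On this strip both functions identify exactly the points $\pm\xi+2\pi\mathbb Z$, and $|\zeta|=1$ on its boundary. They define Schwarz's conformal equivalence between $\mathcal E_\eta$ and the disc $|\zeta|<1$, which takes $[-1,1]$ onto $[0,r]$. Transplanting polynomial approximation by such a map is a standard device; see Hale and Trefethen (2008).

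Expanding at $\xi=0$ and $\xi=\pi$ gives the derivatives in $z$:
$$x_j'(t_j)=\frac{\gamma\pi^2}{2rK^2},\qquad x_j'(t_{j-1})=\frac{x_j'(t_j)}{1+r}.$$
Put $k_p=\log(1/p)/(2\eta)$ in this model.

In the normal, Poisson and gamma models, the claimed limit is equivalent to the following statement for every $v\ne0$:
$$v^\top\mathcal I_{\rm eff}(p)v\sim p\,k_p^2\,\Xi,\qquad\Xi=\frac12\sum_j\sum_{t\in\{t_{j-1},t_j\}}x_j'(t)\,u(t)^2\,w(t)>0.\tag{A.12}$$

**Step 2: a nearly least favourable direction.** Let
$$\mathcal L_jF=\int_{I_j}F'uw=\big[Fuw\big]_{t_{j-1}}^{t_j}-\int_{I_j}F\,(uw)' .$$
On $I_j$, let $a_k$ be the Riesz representer in $L^2(w)$ of $\mathcal L_j$ restricted to $\{q(x_j):q\in\mathcal P_k\}$. Thus $\sum_j\mathcal L_ja_k=\|a_k\|^2$, with the norm of $L^2(w)$. We claim that
$$\|a_k\|^2\sim k^2\,\Xi\qquad(k\to\infty).\tag{A.13}$$

The last integral in $\mathcal L_j$ is a bounded functional, so only the boundary term matters. In the variable $x_j$, that term has the form $c_+q(1)+c_-q(-1)$. The weight $\omega=w/x_j'$ is continuous and positive. For $\omega\equiv1$, the Legendre basis shows that the squared norm is
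$$\sum_{l\le k}\big(l+\tfrac12\big)\{c_++(-1)^lc_-\}^2=\tfrac12k^2(c_+^2+c_-^2)+O(k).$$

For general $\omega$, choose fixed positive polynomials $P_1,P_2$ with
$$P_1^2\le\omega\le(1+\epsilon)P_1^2,\qquad 1\le\omega P_2^2\le1+\epsilon.$$
Applying the unweighted result to $P_1q$ gives an upper bound. Restricting $q$ to multiples of $P_2$ gives a lower bound. As $\epsilon$ is arbitrary, the squared norm is asymptotic to
$$\tfrac12k^2\{c_+^2/\omega(1)+c_-^2/\omega(-1)\}.$$
Since $c_\pm^2=u^2w^2$ at the respective endpoints, (A.13) follows. The Legendre expansion also gives $\|a_k\|_\infty\le Ck\|a_k\|\le Ck^2$.

**Step 3: upper bound on the information.** Take $a=a_k$ in (1). Revealing the cell of a censored subject can only increase the expression, so
$$v^\top\mathcal I_{\rm eff}v\le p\big(ES_v^2+\|a_k\|^2\big)+\sum_j\int\frac{\{\int f_{\mu(z)}\,d\sigma_j(z)\}^2}{\int_{I_j}f_{\mu(z)}w(z)\,dz}.\tag{A.14}$$
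Here $\sigma_j=\mathcal L_j-a_kw\,dz$ is a signed measure on $\bar I_j$. It has total variation $O(k)$ and annihilates the polynomials of degree at most $k$ in $x_j$.

Let $k=\lceil(1+\epsilon)k_p\rceil$. In the normal and Poisson models, (A.4) and (A.5) bound the last sum in (A.14) by $C^k/k!=o(p)$.

In the gamma model, fix $\eta'<\eta$ with $(1+\epsilon)\eta'>\eta$. The closure of $\mathcal E_{\eta'}$ corresponds to a compact subset of the disc $|\mu-\mu(t_j)|<\mu(t_j)$. Apply (A.5) to a short final segment of $I_j$. This bounds the denominator below by $cf_{\bar\mu}$, with $\bar\mu$ so close to $\mu(t_j)$ that the compact set lies in $|\mu-\bar\mu|<\bar\mu$.

By (A.3), $f_\mu/f_{\bar\mu}$ is then a bounded holomorphic $L^2(f_{\bar\mu})$-valued function of $x_j\in\mathcal E_{\eta'}$. Subtracting its truncated Chebyshev series bounds the sum by $Ck^2e^{-2k\eta'}=o(p)$.

In all three models, therefore,
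$$v^\top\mathcal I_{\rm eff}v\le\{(1+\epsilon)^2+o(1)\}\,p\,k_p^2\,\Xi .$$

**Step 4: lower bound on the information.** Let $k=\lfloor(1-\epsilon)k_p\rfloor$. We construct functions $\psi_j$ such that
$$E[\psi_j(Y)\mid Z=z]=a_k(z)\ \ \text{on }I_j,\qquad E\big[\psi_j(Y)^2(D_j-D_{j-1})^2\big]=o(1/p).\tag{A.15}$$

In the normal and Poisson models, $a_k=\sum_{l\le k}c_l\mu^l$ on $I_j$, with $|c_l|\le C^k$. Take $\psi_j=\sum_lc_lU_l$. By (A.6), its second moment is at most $(Ck)^k=o(1/p)$.

In the gamma model, write $a_k=q(x_j)=\sum_{l\ge0}c_l\zeta^l$, where the series converges for $|\zeta|<1$. Use (A.3) with $\bar\mu=\mu(t_j)$, and take
$$\psi_j=\sum_l(-1)^lc_l\{l!/(\nu)_l\}^{1/2}H_l .$$
We have $l!/(\nu)_l\le l/\nu$ for $l\ge1$. The Dirichlet integral is conformally invariant, so the inequalities of Markov and Bernstein give
$$\int\psi_j^2f_{\bar\mu}\le q(1)^2+\frac1{\pi\nu}\iint_{\mathcal E_\eta}|q'|^2\le Ck^8e^{2k\eta}=o(1/p).$$
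The conditional mean in (A.15) follows from (A.3). The bounded factor $D_j-D_{j-1}$ vanishes unless $Z\le t_j$, and there $f_{\mu(Z)}\le Cf_{\bar\mu}$. This proves (A.15).

Now set
$$\Psi=\sum_j\psi_j(Y)(D_j-D_{j-1})-p^{-1}R\,a_k(Z).$$
Then $E[\Psi\mid Z]=0$ and $E\Psi^2\sim\|a_k\|^2/p$. The conditional mean in (A.15) may be differentiated under the integral because of (A.3). Doing so gives
$$E[\Psi S_v]=\sum_j\mathcal L_ja_k=\|a_k\|^2 .$$
Since $\Psi$ is generated from $O$ by randomization, every $a\in L^2(w)$ satisfies
$$\|a_k\|^2=E\big[\Psi\,E\{S_v-a(Z)\mid O\}\big].$$
The Cauchy–Schwarz inequality and (A.13) now give
$$v^\top\mathcal I_{\rm eff}v\ge\frac{\|a_k\|^4}{E\Psi^2}=\{(1-\epsilon)^2+o(1)\}\,p\,k_p^2\,\Xi .$$
Letting $\epsilon\downarrow0$ proves (A.12).

**Step 5: the remaining claims.** In the logistic model, the last sum in (A.14) vanishes for $k=1$. The exact observations alone contribute at least $pES_v^2$ to (1). Hence $v^\top\mathcal I_{\rm eff}v\asymp p$.

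Finally, consider the statistics $YD_1$ and $Y(1-D_1)$ in any of the four models. Their second moments are finite and do not depend on $p$. Their covariances with $E[S_v\mid O]$ are
$$\gamma^{-1}v^\top\int_0^{t_1}\mathbf z\,\mu'w\qquad\text{and}\qquad\gamma^{-1}v^\top\int_{t_1}^1\mathbf z\,\mu'w .$$
The two vectors of integrals are linearly independent, because the weighted means of $z$ lie on opposite sides of $t_1$. By the Cauchy–Schwarz inequality, $v^\top\mathcal I(p)v\ge c|v|^2$ for all $p$. ∎
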